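\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\Vbeta{V^\infty_{\beta,\lambda}}
\def\oD{\overline{D}}
\def\M{{\mathcal M}}
\def\sw{{\mathsf w}}

\begin{document}
\title[Optimal densities for conjugate phase retrieval]{Optimal sampling densities for conjugate phase retrieval in Gaussian shift-invariant spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Cheng proved that a function $f=\sum_k c_ke^{-\lambda(\cdot-\beta k)^2}$ with $c_k=O(1/|k|)$ is determined, up to a unimodular constant and conjugation, by $|f|$ and $|f'|$ on any set of lower Beurling density larger than $2/\beta$. We first remove the decay assumption and characterize the admissible sampling sets, up to six points, by a counting condition. The condition is met at the critical density by $\frac\beta2\Z$. We then show that the samples of $|f|$ can be omitted: $|f'|$ alone suffices on every set of density larger than $6/\beta$, and on suitably shifted lattices of density $4/\beta$. The first constant is optimal for general sets, and the second is the least total rate of a sampling scheme with a period in $\beta\Z$. We also find all pairs of densities for $|f|$ and $|f'|$ that guarantee uniqueness. In the space generated by a Hermite function of positive order, conjugate phase retrieval holds on discrete sets without derivative samples.
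\end{abstract}
\maketitle

\section{Introduction}

Shift-invariant spaces are a standard signal model in sampling theory \cite{AG01}. This paper is concerned with the complex space generated by a Gaussian,
\begin{equation}\label{sis.def}
\Vbeta=\Big\{\sum_{k\in\Z}c_ke^{-\lambda(\cdot-\beta k)^2}:\ \{c_k\}_{k\in\Z}\in\ell^\infty(\Z)\Big\},\qquad \beta,\lambda>0.
\end{equation}
Gr\"ochenig, Romero and St\"ockler \cite{GRS18} showed that its elements are determined by their values on any set $\Gamma\subset\R$ whose lower Beurling density
\[
D^-(\Gamma)=\liminf_{r\to\infty}\inf_{x\in\R}\frac{\#(\Gamma\cap[x-r,x+r])}{2r}
\]
exceeds $1/\beta$.

In phase retrieval only the magnitudes of the samples are available. Gr\"ochenig \cite{G20} proved that a real-valued $f\in\Vbeta$ is determined up to a sign by $|f|$ on a separated set with $D^-(\Gamma)>2/\beta$, and that this constant is sharp. Romero \cite{R21} extended the result to totally positive generators of Gaussian type, with an averaged upper density in place of $D^-$. Baranov, Belov and Gr\"ochenig \cite{BBG22} obtained sign retrieval at the critical density for square-summable coefficients.

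For complex signals, real linear measurements cannot tell $f$ from $\bar f$ once the phases are lost. We write $f\sim g$ if $g=\alpha f$ or $g=\alpha\bar f$ with $|\alpha|=1$. Recovery up to this equivalence is called conjugate phase retrieval \cite{CCS22,EL20}. In $\Vbeta$ it is impossible from $|f|$ alone, even on the whole line \cite{G20}. A remedy, which goes back to McDonald \cite{M04}, is to measure $|f'|$ too. It has been used for bandlimited functions in \cite{LLW21} and for splines in \cite{CW23}. Let us call a pair $(\Gamma_0,\Gamma_1)$ of subsets of $\R$ \emph{admissible} if, for all $f,g\in\Vbeta$,
\begin{equation}\label{adm.def}
|f|=|g|\ \text{on }\Gamma_0\quad\text{and}\quad |f'|=|g'|\ \text{on }\Gamma_1\qquad\Longrightarrow\qquad f\sim g .
\end{equation}

The closest earlier work is that of Chen and Cheng \cite{CC24}. Their main result \cite[Theorem 3.1]{CC24} gives \eqref{adm.def} when $\Gamma_0=\Gamma_1=\Gamma$, $D^-(\Gamma)>2/\beta$, and the coefficient sequences satisfy
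\begin{equation}\label{decay}
\{kc_k\}_{k\in\Z}\in\ell^\infty(\Z).
\end{equation}
No necessary condition on $\Gamma$ is given there, and the counterexamples of \cite{G20} do not take derivative samples into account. For spaces generated by a Hermite function, \cite[Theorem 3.6]{CC24} requires both $|f|$ and $|f'|$ on an infinite compact set.

We improve these results in four respects.
\begin{enumerate}[(1)]
\item Assumption \eqref{decay} is removed, and the density hypothesis is replaced by a weaker counting condition which is \emph{necessary up to six points} (Theorem \ref{main.thm}). For example, $\Gamma=\frac\beta2\Z$ gives uniqueness in all of $\Vbeta$, and deleting any seven of its points destroys uniqueness. For coefficients of exponential growth the characterization is exact (Corollary \ref{exp.cor}).
\item The set $\Gamma_0$ may be empty if $D^-(\Gamma_1)>6/\beta$, or if $\Gamma_1=s+\frac\beta4\Z$ with $s\notin\frac\beta8\Z$ (Theorem \ref{der.thm}). The latter scheme has one channel and total rate $4/\beta$, whereas those of \cite{CC24} have two channels and total rate above $4/\beta$.
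\item The inequalities $D^-(\Gamma_0)>d_0$ and $D^-(\Gamma_1)>d_1$ guarantee admissibility if and only if
\[
\min(d_0,d_1)\ge 2/\beta\qquad\text{or}\qquad d_1\ge 6/\beta .
\]
Moreover, no pair with a common period in $\beta\Z$ and total density below $4/\beta$ is admissible (Theorem \ref{sharp.thm}).
\item In the space spanned by the integer shifts of the Hermite function of order $n\ge1$, the samples of $|f|$ alone suffice on every set of density larger than $4n+2$ (Theorem \ref{hermite.thm}).
\end{enumerate}

The paper has three further sections. Section \ref{critical.sec} treats sampling near the critical density, Section \ref{der.sec} treats derivative samples and Hermite generators, and Section \ref{periodic.sec} derives the lower bounds in (3) from signals with periodic coefficients. Four technical lemmas are proved in Appendices \ref{wronski.app}--\ref{top.app}. The origin of each tool is indicated where it is introduced.

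\smallskip
{\bf Notation}: We put $t_+=\max(t,0)$, $\C^*=\C\setminus\{0\}$ and $\psi(x)=e^{-2\lambda x^2}$. For $F$ holomorphic on $\C^*$, let
\[
\M_F(x)=\max\{|F(w)|:\ |w|=e^{2\lambda x}\},\qquad x\in\R .
\]
Such an $F$ is called \emph{real} if it is real on $\R\setminus\{0\}$. The constant $C$ may change from line to line. Since $f\in\Vbeta$ if and only if $f(\beta\,\cdot)\in V^\infty_{1,\beta^2\lambda}$, \emph{we take $\beta=1$ in all lemmas and proofs}.

\section{Phaseless Hermite sampling at the critical density}\label{critical.sec}

In this section we describe the sets $\Gamma$ for which $(\Gamma,\Gamma)$ is admissible. No separation is assumed. For a set or multiset $\Gamma\subset\R$, define the integrated counting function and the associated upper density by
\[
N_\Gamma(x)=\sum_{\gamma\in\Gamma,\,\gamma>0}(x-\gamma)_++\sum_{\gamma\in\Gamma,\,\gamma\le0}(\gamma-x)_+\in[0,\infty],
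\qquad
\oD(\Gamma)=\limsup_{|x|\to\infty}\frac{2N_\Gamma(x)}{x^2}.
\]
Since $N_\Gamma(x)=\int_0^x\#(\Gamma\cap(0,t])\,dt$ for $x>0$, we have $\oD(\Gamma)\ge D^-(\Gamma)$.

\begin{definition}
A set $\Gamma\subset\R$ is \emph{full} if
\[
\sup_{x\in\R}\Big(N_\Gamma(x)+mx-\frac{x^2}{\beta}\Big)=\infty\qquad\text{for every } m\in\Z .
\]
\end{definition}

Every set with $\oD(\Gamma)>2/\beta$ is full. This covers the sets of \cite{CC24}, and also sets with $D^-(\Gamma)=0$ such as $\{\alpha k:k\ge1\}$ with $0<\alpha<\beta/2$. For $\Gamma=\frac\beta2(\Z+s)$ with $0<s\le1$,
\[
N_\Gamma(x)=\frac{x^2}\beta+\Big(\frac12-s\Big)x+O(1),
\]
so this lattice is full unless $s=\frac12$. In particular $\frac\beta2\Z$ is full. It ceases to be full when one point is deleted.

\begin{thm}\label{main.thm}
Let $\beta,\lambda>0$.
\begin{enumerate}[\rm(i)]
\item If $\Gamma_0$ and $\Gamma_1$ are full, then $(\Gamma_0,\Gamma_1)$ is admissible.
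\item Suppose that $\Gamma\cup\Sigma$ is not full for some set $\Sigma\subset\R\setminus\Gamma$ of six points. Then there are $f,g\in\Vbeta$ such that
\begin{equation}\label{counter}
|f|=|g|\ \text{on }\R,\qquad |f'|=|g'|\ \text{on }\Gamma,\qquad f\not\sim g .
\end{equation}
Hence $(\Gamma_0,\Gamma)$ is not admissible for any $\Gamma_0$.
\item If $\oD(\Gamma)<2/\beta$, then \eqref{counter} holds for some $f,g\in\Vbeta$ whose coefficients are $O(e^{-\varepsilon k^2})$ for some $\varepsilon>0$.
\end{enumerate}
\end{thm}

By (iii), every set with $\oD(\Gamma)<2/\beta$ fails even within the class \eqref{decay}, and even if $|f|$ is known everywhere.

We prepare the proof with four lemmas. The first collects known facts; compare \cite[Lemma 2]{G20} and \cite{BBG22} for (a), and \cite{GRS20,R21} for the use of Jensen's formula.

\begin{lem}\label{laurent.lem}
{\rm(a)} Let $j\in\{1,2\}$. If $c\in\ell^\infty(\Z)$ and $F(w)=\sum_kc_ke^{-\lambda k^2/j}w^k$, then
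\[
\sum_kc_ke^{-j\lambda(x-k/j)^2}=e^{-j\lambda x^2}F(e^{2\lambda x})\quad\text{and}\quad \M_F(x)\le Ce^{j\lambda x^2}.
\]
Conversely, if $F$ is holomorphic on $\C^*$ and $\M_F(x)\le Ce^{\kappa j\lambda x^2}$ with $0<\kappa\le1$, then $F$ has this form with $|c_k|\le Ce^{-\lambda(1/\kappa-1)k^2/j}$.

{\rm(b)} If $F\not\equiv0$ is holomorphic on $\C^*$ and $F(e^{2\lambda\gamma})=0$ for all $\gamma\in\Gamma$, then for some $m\in\Z$,
\begin{equation}\label{jensen}
N_\Gamma(x)+mx\le\frac{\log\M_F(x)}{2\lambda}+C,\qquad x\in\R.
\end{equation}
In particular, every full set is a uniqueness set for $V^\infty_{1/2,2\lambda}$.
\end{lem}

\begin{proof}
The direct part of (a) follows by completing the square. The converse is Cauchy's estimate for the $k$-th Laurent coefficient on the circle $|w|=e^{2\lambda x}$ with $x=k/(\kappa j)$.

For (b), let $J(x)$ be the mean of $\log|F|$ on $|w|=e^{2\lambda x}$. By Jensen's formula, $J$ is convex and piecewise linear with slopes in $2\lambda\Z$, and its slope jumps by at least $2\lambda$ at each $\gamma\in\Gamma$. If $2\lambda m$ is its right derivative at $0$, then $J(x)\ge J(0)+2\lambda(mx+N_\Gamma(x))$. This gives \eqref{jensen}. The last assertion follows from (a) with $j=2$.
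\end{proof}

The next lemma is the reason why \eqref{decay} is not needed. The weight $kl$ that occurs in \cite{CC24} is replaced by $(k-l)^2$, which is absorbed by a Gaussian factor. For $f,g\in V^\infty_{1,\lambda}$ with coefficients $c,\tilde c$, put $Q_{kl}=\Re(c_k\overline{c_l}-\tilde c_k\overline{\tilde c_l})$ and
\begin{equation}\label{ab.def}
a_\nu=\sum_{k+l=\nu}Q_{kl}e^{-\lambda(k-l)^2/2},\qquad
b_\nu=\sum_{k+l=\nu}\big(\lambda-\lambda^2(k-l)^2\big)Q_{kl}e^{-\lambda(k-l)^2/2}.
\end{equation}
These real sequences are bounded, so the functions
\[
A=\sum_{\nu\in\Z} a_\nu\psi(\cdot-\nu/2)\quad\text{and}\quad B=\sum_{\nu\in\Z} b_\nu\psi(\cdot-\nu/2)
\]
belong to $V^\infty_{1/2,2\lambda}$.

\begin{lem}\label{square.lem}
With this notation,
\begin{equation}\label{AB}
|f|^2-|g|^2=A,\qquad |f'|^2-|g'|^2=\tfrac14A''+B .
\end{equation}
The three conditions $f\sim g$, $Q=0$ and $a=b=0$ are equivalent.
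\end{lem}

The first identity is from \cite[Lemma 3]{G20}. The determination of $f$ by $|f|$ and $|f'|$ on $\R$ is due to McDonald \cite{M04}; see also \cite[Lemma 5]{LLW21}.

\begin{proof}
Let $\phi_k=e^{-\lambda(\cdot-k)^2}$ and $y=x-(k+l)/2$. Then $\phi_k(x)\phi_l(x)=e^{-\lambda(k-l)^2/2}\psi(y)$ and
\[
\phi_k'\phi_l'=\big(4\lambda^2y^2-\lambda^2(k-l)^2\big)\phi_k\phi_l,\qquad
\tfrac14(\phi_k\phi_l)''=(4\lambda^2y^2-\lambda)\phi_k\phi_l .
\]
Multiplying by $Q_{kl}$ and summing gives \eqref{AB}. All the series converge absolutely and locally uniformly.

If $f\sim g$, then $\tilde c=\alpha c$ or $\tilde c=\alpha\bar c$ by the uniqueness of Laurent coefficients, so $Q=0$. Clearly $Q=0$ implies $a=b=0$. Finally let $a=b=0$, so that $|f|=|g|$ and $|f'|=|g'|$ on $\R$. We may assume $f\not\equiv0$. On an interval where $f\neq0$, write $f=\rho e^{i\theta}$ and $g=\rho e^{i\eta}$ with real-analytic $\rho>0$, $\theta$ and $\eta$. From $|f'|^2=\rho'^2+\rho^2\theta'^2$ we get $(\eta'-\theta')(\eta'+\theta')=0$. One factor vanishes identically, so $g=\alpha f$ or $g=\alpha\bar f$ on the interval, and then on $\R$ by analyticity.
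\end{proof}

The counterexamples start from a canonical product. Such products were used for separated sets in \cite{BBG22} and \cite[Proposition 4.2]{RUZ23}. The following estimate holds for arbitrary multisets.

\begin{lem}\label{product.lem}
Let $S\subset\R$ be a multiset, $m\in\Z$ and $\kappa>0$. If $N_S(x)+mx\le\kappa x^2+C_0$ on $\R$, then
\[
\Pi_{S,m}(w)=w^m\prod_{s\in S,\,s>0}(1-e^{-2\lambda s}w)\prod_{s\in S,\,s\le0}(1-e^{2\lambda s}/w)
\]
converges locally uniformly on $\C^*$, and $\M_{\Pi_{S,m}}(x)=|\Pi_{S,m}(-e^{2\lambda x})|\le Ce^{2\kappa\lambda x^2}$.
\end{lem}

\begin{proof}
Put $\delta(x)=\kappa x^2+C_0-mx-N_S(x)\ge0$. For $t>0$,
\[
\sum_{s\in S}(t-|x-s|)_+=N_S(x+t)+N_S(x-t)-2N_S(x)\le2\kappa t^2+2\delta(x).
\]
Integration against $\lambda^2e^{-\lambda t}\,dt$ over $(0,\infty)$ yields
\[
\sum_{s\in S}e^{-\lambda|x-s|}\le 4\kappa/\lambda+2\lambda\delta(x).
\]
In particular the product converges. On a circle centred at $0$, each factor is largest in modulus on the negative axis, and
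\begin{align*}
\log|\Pi_{S,m}(-e^{2\lambda x})|&=2\lambda\big(mx+N_S(x)\big)+\sum_{s\in S}\log\big(1+e^{-2\lambda|x-s|}\big)\\
&\le2\lambda\big(\kappa x^2+C_0-\delta(x)\big)+4\kappa/\lambda+2\lambda\delta(x).
\end{align*}
The terms containing $\delta(x)$ cancel.
\end{proof}

Lemmas \ref{laurent.lem} and \ref{product.lem} show that the full sets are exactly the uniqueness sets for $V^\infty_{\beta/2,2\lambda}$. The nonlinear step is to write the product as the Wronskian of two real functions, each about as large as its square root. Real polynomials whose Wronskian has prescribed real zeros are well known to exist; see Eremenko and Gabrielov \cite{EG02}. What we need in addition is a bound that depends neither on the number of zeros nor on their position.

\begin{lem}\label{wronski.lem}
Let $P(w)=\prod_{i=1}^{2n}(w-w_i)$ with $0<w_1<\dots<w_{2n}$. There are real polynomials $U_1,U_2$ such that $U_1U_2'-U_1'U_2=P$ and
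\[
|U_1(w)|^2+|U_2(w)|^2\le10\,\frac{(1+r)^4}{r}\,P(-r),\qquad |w|=r>0 .
\]
\end{lem}

This lemma is proved in Appendix \ref{wronski.app}.

\begin{proof}[Proof of Theorem \ref{main.thm}]
(i) Let $|f|=|g|$ on $\Gamma_0$ and $|f'|=|g'|$ on $\Gamma_1$. By \eqref{AB}, $A$ vanishes on $\Gamma_0$, so $A=0$ by Lemma \ref{laurent.lem}. Then $B$ vanishes on $\Gamma_1$, so $B=0$. Thus $a=b=0$, and $f\sim g$ by Lemma \ref{square.lem}.

We prove (ii) and (iii) together.

\smallskip
\noindent\textbf{Step 1: The product.}
If $\Sigma$ has six points, $q$ of which are positive, then $N_\Sigma(x)=3|x|+(q-3)x+O(1)$. So in both cases there is $m\in\Z$ with
\begin{equation}\label{thin}
N_\Gamma(x)+3|x|+mx\le\kappa x^2+C,\qquad x\in\R,
\end{equation}
where $\kappa=1$ in (ii) and $0<\kappa<1$ in (iii). In particular $\Gamma$ is locally finite. If $\Gamma$ is bounded above, we add to it the points $2^j$, $j\ge1$. Then $N_\Gamma(x)=o(x^2)$ as $x\to+\infty$, so \eqref{thin} persists with a larger $C$. We do the same on the left, and may therefore assume that $\Gamma$ is unbounded in both directions.

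Let $\Pi=\Pi_{\Gamma,m}$, and let $S$ be $\Gamma$ together with six additional copies of $0$. The left side of \eqref{thin} equals $N_S(x)+(m+3)x$, and $\Pi_{S,m+3}(w)=w^3(1-1/w)^6\Pi(w)$. By Lemma \ref{product.lem},
\begin{equation}\label{Pi.bound}
\frac{(1+r)^6}{r^3}\,|\Pi(-r)|\le Ce^{2\kappa\lambda x^2},\qquad r=e^{2\lambda x}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: The Wronskian.}
Exhaust $\Gamma$ by increasing finite sets $\Lambda_n$ of even cardinality such that $p_n=\#(\Lambda_n\cap(-\infty,0])$ has the parity of $m$. Then
\[
\Pi_{\Lambda_n,m}(w)=\sigma_nw^{m-p_n}P_n(w),\qquad P_n(w)=\prod_{\gamma\in\Lambda_n}(w-e^{2\lambda\gamma}),
\]
with $\sigma_n\in\R\setminus\{0\}$. Apply Lemma \ref{wronski.lem} to $P_n$, multiply both polynomials by $|\sigma_n|^{1/2}w^{(m-p_n)/2}$, and change the sign of the second if $\sigma_n<0$. We obtain real Laurent polynomials $U_{1,n},U_{2,n}$ with Wronskian $\Pi_{\Lambda_n,m}$. Since $|\Pi_{\Lambda_n,m}(-r)|\le|\Pi(-r)|$, they satisfy
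\begin{equation}\label{U.bound}
|U_{1,n}(w)|^2+|U_{2,n}(w)|^2\le10\,\frac{(1+r)^4}{r}\,|\Pi(-r)|,\qquad |w|=r .
\end{equation}
By Montel's theorem, a subsequence converges locally uniformly on $\C^*$ to real holomorphic functions $U_1,U_2$. They obey the bound \eqref{U.bound}, and $U_1U_2'-U_1'U_2=\Pi$.

\smallskip
\noindent\textbf{Step 3: The two signals.}
Set
\[
u(x)=e^{-\lambda x^2}(U_1+iU_2)(e^{2\lambda x}),\qquad v(x)=1+ie^{-2\lambda x},\qquad f=uv,\qquad g=u\bar v .
\]
Then $f$ and $g$ are the functions $e^{-\lambda x^2}F_\pm(e^{2\lambda x})$ with $F_\pm=(1\pm i/w)(U_1+iU_2)$. By \eqref{Pi.bound} and \eqref{U.bound},
\[
\M_{F_\pm}(x)^2\le20\,\frac{(1+r)^6}{r^3}\,|\Pi(-r)|\le Ce^{2\kappa\lambda x^2},\qquad r=e^{2\lambda x}.
\]
By Lemma \ref{laurent.lem}(a), $f,g\in V^\infty_{1,\lambda}$ with coefficients $O(e^{-\lambda(1/\kappa-1)k^2})$. Clearly $|f|=|g|$ on $\R$. Moreover $\Im(u'\bar u)=2\lambda e^{2\lambda x-2\lambda x^2}\Pi(e^{2\lambda x})$ and $\Im(v'\bar v)=-2\lambda e^{-2\lambda x}$, so
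\[
|f'|^2-|g'|^2=4\,\Im(u'\bar u)\,\Im(v'\bar v)=-16\lambda^2e^{-2\lambda x^2}\Pi(e^{2\lambda x}).
\]
This function vanishes on $\Gamma$. It does not vanish identically, so $f\not\sim g$.
\end{proof}

We do not know whether six is the least number for which (ii) holds. The gap between (i) and (ii) disappears in a slightly larger space.

\begin{corollary}\label{exp.cor}
Let $V^{\exp}_{\beta,\lambda}$ be defined as in \eqref{sis.def}, with all sequences such that $|c_k|\le Ce^{C|k|}$ for some $C$. The samples of $|f|$ and $|f'|$ on $\Gamma$ determine every $f\in V^{\exp}_{\beta,\lambda}$, up to a unimodular constant and conjugation, if and only if
\begin{equation}\label{exp.cond}
\limsup_{|x|\to\infty}\frac{N_\Gamma(x)-x^2/\beta}{|x|}=+\infty .
\end{equation}
\end{corollary}

\begin{proof}
Since $|k|+|l|\le|k+l|+|k-l|$, the sequences \eqref{ab.def} now grow at most exponentially, and Lemma \ref{square.lem} holds with the same proof. The Laurent series $F$ associated with $A$ or $B$ satisfies $\log\M_F(x)\le2\lambda x^2+C(1+|x|)$. Under \eqref{exp.cond}, inequality \eqref{jensen} forces $A=0$ and then $B=0$, as before.

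If \eqref{exp.cond} fails, then $N_\Gamma(x)\le x^2+C(1+|x|)$. As in Step 1, we may assume that $\Gamma$ is unbounded in both directions. Deleting a finite set $\Sigma\subset\Gamma$ with sufficiently many points on each side of $0$, we reach \eqref{thin} with $\kappa=1$ and $m=0$. Take $f,g$ constructed above for $\Gamma\setminus\Sigma$, and multiply both by the real function $\chi(x)=\prod_{\gamma\in\Sigma}(e^{2\lambda x}-e^{2\lambda\gamma})$. The products lie in $V^{\exp}_{1,\lambda}$ because $e^{2\lambda x}\phi_k=e^{\lambda(2k+1)}\phi_{k+1}$. They have equal moduli, and
\[
|(\chi f)'|^2-|(\chi g)'|^2=\chi^2\big(|f'|^2-|g'|^2\big)
\]
vanishes on $\Gamma$ but not identically.
\end{proof}

\section{Conjugate phaseless sampling from a single channel}\label{der.sec}

Theorem \ref{main.thm} shows that no amount of information on $|f|$ makes up for too few samples of $|f'|$. In this section we show that the opposite exchange is possible.

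\begin{thm}\label{der.thm}
Every $f\in\Vbeta$ is determined, up to a unimodular constant and conjugation, by $|f'(\gamma)|$, $\gamma\in\Gamma$, in each of the following cases:
\begin{enumerate}[\rm(i)]
\item $\oD(\Gamma)>6/\beta$, and in particular if $D^-(\Gamma)>6/\beta$;
\item $\Gamma=s+\frac\beta4\Z$ with $s\notin\frac\beta8\Z$.
\end{enumerate}
\end{thm}

Part (i) is a special case of Theorem \ref{hermite.thm} below. For (ii) we use the following consequence of Jacobi's product formulas, which is verified in Appendix \ref{theta.app}.

\begin{lem}\label{theta.lem}
For $\mu>0$ and $\xi\in\R$, let $\vartheta_{\mu,\xi}(x)=\sum_{k\in\Z}e^{ik\xi}e^{-\mu(x-k)^2}$. Then $\vartheta_{\mu,\xi}'(x)\neq0$ for all $x\in\R\setminus\frac12\Z$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{der.thm}]
(i) The function $f'$ has the same coefficients as $f$ with respect to the generator $-2\lambda xe^{-\lambda x^2}$. Apply Theorem \ref{hermite.thm} with $n=1$.

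(ii) Suppose that $|f'|=|g'|$ on $s+\frac14\Z$. By \eqref{AB},
\[
\sum_{\nu\in\Z}\Big(\frac{a_\nu}4\,\psi''\Big(t+\frac{j-\nu}2\Big)+b_\nu\,\psi\Big(t+\frac{j-\nu}2\Big)\Big)=0,
\qquad j\in\Z,\quad t\in\{s,s+\tfrac14\}.
\]
This is a $2\times2$ convolution system with summable kernels for the bounded sequences $a/4$ and $b$. Put $Z_\xi(t)=\sum_\nu e^{i\nu\xi}\psi(t-\nu/2)$. Up to sign, the determinant of the symbol of the system is
\[
Z_\xi(s)Z_\xi''(s+\tfrac14)-Z_\xi''(s)Z_\xi(s+\tfrac14)=Y_\xi'(s),
\]
where $Y_\xi(t)=Z_\xi(t)Z_\xi'(t+\frac14)-Z_\xi'(t)Z_\xi(t+\frac14)$. To compute $Y_\xi$, use
\[
\psi(t-y)\psi'(t-z)-\psi'(t-y)\psi(t-z)=4\lambda(z-y)e^{-\lambda(z-y)^2}e^{-4\lambda(t-(y+z)/2)^2}
\]
with $y=\nu/2$ and $z=l/2-1/4$. For fixed $m=\nu+l$ we have $(y+z)/2=m/4-1/8$. The difference $z-y$ runs through $\Z-\frac14$ if $m$ is even, and through $\Z+\frac14$ if $m$ is odd. Since $\sum_{x\in\Z\mp1/4}4\lambda xe^{-\lambda x^2}=\pm2\vartheta_{\lambda,0}'(\frac14)$, we get
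\[
Y_\xi(t)=2\,\vartheta_{\lambda,0}'(\tfrac14)\,\vartheta_{\lambda/4,\,\xi+\pi}(4t+\tfrac12).
\]
As $4s+\frac12\notin\frac12\Z$, Lemma \ref{theta.lem} gives $Y_\xi'(s)\ne0$ for every $\xi\in\R$. By Wiener's lemma the system has an inverse with summable kernels. Hence $a=b=0$, and $f\sim g$ by Lemma \ref{square.lem}.
\end{proof}

\subsection{Spaces generated by a Hermite function}

The Hermite function $h_n$ is $e^{-x^2/2}$ times a real polynomial of degree $n$. We treat all generators of this kind. The theorem below shows that the Gaussian is the only one among them for which $|f|$ fails to determine $f$.

\begin{thm}\label{hermite.thm}
Let $\varphi(x)=p(x)e^{-\lambda x^2}$, where $p$ is a real polynomial of degree $n\ge1$, and let $\oD(\Gamma)>(4n+2)/\beta$. Suppose that
\[
f=\sum_{k\in\Z}c_k\varphi(\cdot-\beta k)\quad\text{and}\quad g=\sum_{k\in\Z}\tilde c_k\varphi(\cdot-\beta k),\qquad c,\tilde c\in\ell^\infty(\Z),
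\]
satisfy $|f|=|g|$ on $\Gamma$. Then $\tilde c=\alpha c$ or $\tilde c=\alpha\bar c$ with $|\alpha|=1$.
\end{thm}

The function $e^{2\lambda x^2}(|f|^2-|g|^2)$ is no longer periodic in the imaginary direction, so Lemma \ref{laurent.lem}(b) does not apply to it. Its real zeros are counted by the next lemma.

\begin{lem}\label{zeros.lem}
Let $G_0,\dots,G_d$ be real holomorphic functions on $\C^*$, not all identically zero, with $\M_{G_j}(x)\le e^{2\lambda x^2+C(1+|x|)}$. Then $E(z)=\sum_{j=0}^dz^jG_j(e^{2\lambda z})$ is not identically zero, and its set $Z$ of real zeros satisfies
\[
N_Z(x)\le(d+1)x^2+C(1+|x|),\qquad x\in\R.
\]
\end{lem}

The proof, in Appendix \ref{zeros.app}, adapts Petrov's method of counting the zeros of elliptic integrals by the argument principle \cite{P86}. For lattices, the factor $d+1$ is familiar from the work of Gr\"ochenig and Lyubarskii on Gabor frames \cite{GL09}; see \cite{FP26,UZ26} for recent results on that linear problem.

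\begin{proof}[Proof of Theorem \ref{hermite.thm}]
We may take $p$ monic. With $Q_{kl}$ as in Section \ref{critical.sec},
\[
E(x):=e^{2\lambda x^2}\big(|f(x)|^2-|g(x)|^2\big)=\sum_{\nu\in\Z}q_\nu(x-\nu/2)\,e^{-\lambda\nu^2/2}e^{2\lambda\nu x},
\]
where
\[
q_\nu(y)=\sum_{k+l=\nu}Q_{kl}\,e^{-\lambda(k-l)^2/2}\,p\Big(y-\frac{k-l}2\Big)p\Big(y+\frac{k-l}2\Big).
\]
The $q_\nu$ are real polynomials of degree at most $2n$ with uniformly bounded coefficients. Hence the coefficients of $q_\nu(x-\nu/2)$, as a polynomial in $x$, are $O((1+|\nu|)^{2n})$. Collecting the powers of $x$ gives $E(x)=\sum_{j=0}^{2n}x^jG_j(e^{2\lambda x})$ with real $G_j$ and
\[
\M_{G_j}(x)\le Ce^{2\lambda x^2}\sum_\nu(1+|\nu|)^{2n}\psi(x-\nu/2)\le C(1+|x|)^{2n}e^{2\lambda x^2}.
\]
Since $E$ vanishes on $\Gamma$ and $\oD(\Gamma)>2(2n+1)$, Lemma \ref{zeros.lem} shows that every $G_j$ is zero. Comparing Laurent coefficients, we find $q_\nu=0$ for all $\nu$.

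If $\zeta_1,\dots,\zeta_n$ are the complex roots of $p$, then
\[
p(y-t)p(y+t)=\prod_{i=1}^n\big((y-\zeta_i)^2-t^2\big)=p(y)^2-nt^2y^{2n-2}+\cdots,
\]
where the omitted terms have degree less than $2n-2$ in $y$. The coefficient of $y^{2n}$ in $q_\nu$ is the number $a_\nu$ of \eqref{ab.def}, so $a_\nu=0$. The coefficient of $y^{2n-2}$ then gives
\[
\sum_{k+l=\nu}(k-l)^2Q_{kl}e^{-\lambda(k-l)^2/2}=0,
\]
so $b_\nu=0$. By Lemma \ref{square.lem}, the two Gaussian signals with coefficients $c$ and $\tilde c$ are equivalent, which is the assertion.
\end{proof}

\begin{remark}
Proposition \ref{example.prop} below shows that the constant $4n+2$ is optimal for $p(x)=x$, and so for $h_1$. We do not claim optimality for $n\ge2$.
\end{remark}

\section{Gaussian shift-invariant functions with periodic coefficients}\label{periodic.sec}

In this section we prove that the densities found above cannot be lowered. For $d_0,d_1\ge0$, we say that $(d_0,d_1)$ is \emph{sufficient} if every pair $(\Gamma_0,\Gamma_1)$ with $D^-(\Gamma_0)>d_0$ and $D^-(\Gamma_1)>d_1$ is admissible.

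\begin{thm}\label{sharp.thm}
Let $\beta,\lambda>0$.
\begin{enumerate}[\rm(i)]
\item The pair $(d_0,d_1)$ is sufficient if and only if $\min(d_0,d_1)\ge2/\beta$ or $d_1\ge6/\beta$.
\item If $(\Gamma_0,\Gamma_1)$ is admissible and both sets have the period $q\beta$ for some integer $q\ge1$, then $D^-(\Gamma_0)+D^-(\Gamma_1)\ge4/\beta$. Equality is attained by $(\frac\beta2\Z,\frac\beta2\Z)$, and by $(\emptyset,s+\frac\beta4\Z)$ with $s\notin\frac\beta8\Z$.
\end{enumerate}
\end{thm}

Part (i) rests on examples which come close to both thresholds at once.

\begin{prop}\label{example.prop}
For every $\varepsilon>0$ there are separated periodic sets $\Gamma_0,\Gamma_1$ with $D^-(\Gamma_0)>2/\beta-\varepsilon$ and $D^-(\Gamma_1)>6/\beta-\varepsilon$ such that $(\Gamma_0,\Gamma_1)$ is not admissible.
\end{prop}

We need a finite-dimensional lower bound. It follows from Oproiu's computation for the Grassmannian of planes \cite{O77}, which we reproduce in Appendix \ref{top.app}. The use of such topological obstructions in phase retrieval is due to Heinosaari, Mazzarella and Wolf \cite{HMW13}; see also \cite{WX19}.

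\begin{lem}\label{top.lem}
Let $n\ge2$ be a power of two, $M\ge n+2$ and $K<4n-2$. Let $L$ be a linear map from the real symmetric $M\times M$ matrices to $\R^K$. Then there are $c,\tilde c\in\C^M$ such that $Q=\Re(cc^*-\tilde c\tilde c^*)$ satisfies $Q\ne0$ and $L(Q)=0$.
\end{lem}

We identify $\C^M$ with the $M$-periodic sequences, and extend $M\times M$ matrices periodically in each index. Then \eqref{ab.def} defines a linear map $Q\mapsto(a,b)$ into the $4M$-dimensional space of pairs of real $2M$-periodic sequences.

Lemma \ref{top.lem} lets us prescribe only about $4M$ zeros per period, while Proposition \ref{example.prop} asks for about $8M$. We therefore use the lemma to force $(a,b)$ into a space of bounded dimension, chosen so that the corresponding functions oscillate rapidly. Alternating coefficient sequences also produce dense zero sets in the linear problem \cite{UZ26}.

\begin{proof}[Proof of Proposition \ref{example.prop}]
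\noindent\textbf{Step 1: Two model functions.}
By the Poisson summation formula,
\[
A_*(x):=\sum_{\nu\in\Z}(-1)^\nu\psi(x-\nu/2)=\sqrt{2\pi/\lambda}\sum_{j\text{ odd}}e^{-\pi^2j^2/(2\lambda)}e^{2\pi ijx}.
\]
Passing to $H_*:=\frac14A_*''+\pi^2A_*$ multiplies the $j$-th Fourier coefficient by $\pi^2(1-j^2)$. So $H_*\not\equiv0$, and its coefficients vanish for $|j|<3$. The Sturm--Hurwitz theorem states that a nonzero continuous real periodic function whose Fourier coefficients vanish for $|j|<h$ changes sign at least $2h$ times per period. Hence there are points
\[
x_0<x_1<\dots<x_6=x_0+1\qquad\text{and}\qquad y_0<y_1<y_2=y_0+1
\]
at which $H_*$ and $A_*$, respectively, take nonzero values of alternating sign.

\smallskip
\noindent\textbf{Step 2: The signals.}
Let $n\ge4$ be a power of two and $M=n+2$. Let $X$ be the space of pairs $(a,b)$ of the form
\[
a_\nu=(-1)^\nu P\Big(\frac\nu{2M}\Big),\qquad b_\nu=\pi^2a_\nu,
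\]
where $P$ is a real $1$-periodic trigonometric polynomial of degree at most $5$. Since $2M>10$, the space $X$ has dimension $11$, and so codimension $4M-11=4n-3$. Apply Lemma \ref{top.lem} to the map $Q\mapsto(a,b)$ followed by the quotient by $X$. We obtain $f,g\in V^\infty_{1,\lambda}$ with $M$-periodic coefficients such that $Q\ne0$ and $(a,b)\in X$.

By Lemma \ref{square.lem}, $f\not\sim g$ and the corresponding polynomial $P=P_M$ is nonzero. After multiplying $f$ and $g$ by the same constant, we have $\|P_M\|_\infty=1$. Bernstein's inequality gives $\|P_M'\|_\infty\le10\pi$.

\smallskip
\noindent\textbf{Step 3: Counting zeros.}
Put $A=|f|^2-|g|^2$ and $H=|f'|^2-|g'|^2=\frac14A''+\pi^2A$. For $k\in\Z$,
\[
A(k+x)=\sum_{\nu\in\Z}(-1)^\nu P_M\Big(\frac kM+\frac\nu{2M}\Big)\psi(x-\nu/2),
\]
and the same formula holds for $H$ with $\frac14\psi''+\pi^2\psi$ in place of $\psi$. Therefore
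\[
A(k+y_i)=P_M(k/M)A_*(y_i)+O(1/M),\qquad H(k+x_i)=P_M(k/M)H_*(x_i)+O(1/M),
\]
uniformly in $k$ and $M$. So there is $C_1$, independent of $M$, with the following property. If $|P_M(k/M)|\ge C_1/M$, then $A$ has at least two zeros in $(k+y_0,k+y_0+1)$, and $H$ has at least six zeros in $(k+x_0,k+x_0+1)$. In that case neither function vanishes identically.

Along a subsequence of the values of $M$, the $P_M$ converge uniformly to a nonzero trigonometric polynomial, which has finitely many zeros in $[0,1]$. Along this subsequence, $|P_M(k/M)|\ge C_1/M$ for all but $o(M)$ of the integers $0\le k<M$. Let $\Gamma_0$ and $\Gamma_1$ be the real zero sets of $A$ and $H$. For large $M$ these are nonzero analytic $M$-periodic functions, so both sets are periodic and separated. Their densities are at least $2-o(1)$ and $6-o(1)$, and the signals $f,g$ show that $(\Gamma_0,\Gamma_1)$ is not admissible.
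\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp.thm}]
(i) The stated pairs are sufficient by Theorems \ref{main.thm}(i) and \ref{der.thm}(i). Consider any other pair. If $d_1<2$, let $\Gamma_1$ be a lattice with density in $(d_1,2)$ and $\Gamma_0$ a lattice with density above $d_0$. This pair is not admissible by Theorem \ref{main.thm}(iii). Otherwise $d_0<2$ and $d_1<6$, and Proposition \ref{example.prop} applies.

(ii) Suppose that $D=D^-(\Gamma_0)+D^-(\Gamma_1)<4$. Let $n$ be a power of two, and let $M$ be the least multiple of $q$ with $M\ge n+2$. For $M$-periodic coefficients, \eqref{AB} turns the equalities $|f|=|g|$ on $\Gamma_0$ and $|f'|=|g'|$ on $\Gamma_1$ into $DM$ homogeneous linear equations for $Q$. For large $n$ we have $DM<4n-2$. Lemma \ref{top.lem} then gives a solution with $Q\ne0$, so $f\not\sim g$, a contradiction. The cases of equality follow from Theorems \ref{main.thm}(i) and \ref{der.thm}(ii).
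\end{proof}

\appendix

\section{Proof of Lemma \ref{wronski.lem}}\label{wronski.app}

We locate the zeros of $U_1$ by Stieltjes' electrostatic method; see \cite{S02} for its connection with Wronskians. The function
\[
\Phi(t_1,\dots,t_n)=\prod_{j}|P(t_j)|\prod_{j<l}(t_l-t_j)^{-2}
\]
is continuous on the box $\prod_{j=1}^n[w_{2j-1},w_{2j}]$, positive inside and zero on the boundary. At an interior maximum,
\[
\frac{P'(t_j)}{P(t_j)}=\sum_{l\ne j}\frac2{t_j-t_l},\qquad 1\le j\le n .
\]
With $T(w)=\prod_j(w-t_j)$, these equations say that all residues of $P/T^2$ vanish. Since $P(t_j)<0$, it follows that
\[
\frac{P(w)}{T(w)^2}=1-\sum_{j}\frac{\alpha_j}{(w-t_j)^2}\qquad\text{with }\alpha_j>0 .
\]
The function
\[
h(r)=\frac{P(-r)}{T(-r)^2}=1-\sum_j\frac{\alpha_j}{(r+t_j)^2}
\]
is positive, increasing and concave on $[0,\infty)$. Hence
\begin{equation}\label{h.bound}
\min(1,r)\le h(r)/h(1)\le\max(1,r).
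\end{equation}
Put $\mu_j=\alpha_j/(1+t_j)^2$, so that $h(1)=1-\sum_j\mu_j$. The primitive of $P/T^2$ that vanishes at $-1$ is
\[
R(w)=w+1+\sum_j\alpha_j\Big(\frac1{w-t_j}+\frac1{1+t_j}\Big)=h(1)(w+1)+(w+1)^2\sum_j\frac{\mu_j}{w-t_j}.
\]
Define $U_1=h(1)^{1/2}T$ and $U_2=h(1)^{-1/2}RT$. These are real polynomials with Wronskian $T^2R'=P$.

Let $|w|=r$. Then $|T(w)|\le|T(-r)|$ and $|T(w)/(w-t_j)|\le|T(-r)|/(r+t_j)$. Consequently,
\begin{equation}\label{U12}
|U_1(w)|^2\le\frac{h(1)}{h(r)}P(-r),\qquad
|U_2(w)|^2\le\frac{(1+r)^2\big(h(1)+\omega(r)\big)^2}{h(1)h(r)}P(-r),
\end{equation}
where $\omega(r)=(1+r)\sum_j\mu_j/(r+t_j)$. Put $\rho=\max(1,r)$. We claim that
\[
\frac{1+r}{(1+t)^2(r+t)}\le\frac{2\rho}{t^2(\rho+t)},\qquad t>0 .
\]
For $r\ge1$ this follows from $1+r\le2r$. For $r\le1$ the left side is at most $2/(t(1+t)^2)\le2/(t^2(1+t))$. Thus
\[
\omega(r)\le2\sum_j\frac{\alpha_j\rho}{t_j^2(\rho+t_j)}\le2\sum_j\frac{\alpha_j\rho(\rho+2t_j)}{t_j^2(\rho+t_j)^2}=2\big(h(\rho)-h(0)\big)\le2h(\rho),
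\]
and $h(1)+\omega(r)\le3h(\rho)$. By \eqref{h.bound}, both $h(1)/h(r)$ and $h(\rho)^2/(h(1)h(r))$ are at most $\max(r,1/r)\le(1+r)^2/r$. Now \eqref{U12} gives
\[
|U_1(w)|^2+|U_2(w)|^2\le\big(1+9(1+r)^2\big)\frac{(1+r)^2}{r}P(-r),
\]
which implies the lemma. \qed

\section{Proof of Lemma \ref{theta.lem}}\label{theta.app}

Let $\rho_j^\pm=e^{-\mu(2j-1)\pm2\mu x}$. By the Jacobi triple product,
\[
\vartheta_{\mu,\xi}(x)=Ce^{-\mu x^2}\prod_{j\ge1}(1+\rho_j^+e^{i\xi})(1+\rho_j^-e^{-i\xi}),\qquad C>0 .
\]
If $\xi\notin\pi\Z$, no factor vanishes, and
\[
\Im\frac{\vartheta_{\mu,\xi}'(x)}{\vartheta_{\mu,\xi}(x)}=2\mu\sin\xi\sum_{j\ge1}\Big(\frac{\rho_j^+}{|1+\rho_j^+e^{i\xi}|^2}+\frac{\rho_j^-}{|1+\rho_j^-e^{i\xi}|^2}\Big)\ne0 .
\]
It remains to consider $\xi=0$ and $\xi=\pi$. With $\sigma=e^{-\pi^2/\mu}$, Poisson summation and the triple product give
\begin{align*}
\vartheta_{\mu,0}(x)&=C\prod_{j\ge1}\big(1+2\sigma^{2j-1}\cos2\pi x+\sigma^{4j-2}\big),\\
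\vartheta_{\mu,\pi}(x)&=C\cos\pi x\prod_{j\ge1}\big(1+2\sigma^{2j}\cos2\pi x+\sigma^{4j}\big),
\end{align*}
with positive constants. On $(0,\frac12)$ every nonconstant factor is positive and has a negative derivative, so both functions have negative derivatives there. Both are even and satisfy $\vartheta(x+1)=\pm\vartheta(x)$, and the claim follows for all $x\notin\frac12\Z$. \qed

\section{Proof of Lemma \ref{zeros.lem}}\label{zeros.app}

We use induction on $d$. The case $d=0$ follows from \eqref{jensen}. Let $d\ge1$. We may assume $G_d\not\equiv0$. Put $\tau=\pi/(2\lambda)$ and
\[
E_1(z)=\frac{E(z+i\tau)-E(z-i\tau)}{2i}=\sum_{j=1}^d\frac{(z+i\tau)^j-(z-i\tau)^j}{2i}\,G_j(-e^{2\lambda z}).
\]
The function $E_1$ satisfies the hypotheses with $d-1$ in place of $d$, its leading coefficient being $d\tau G_d(-w)$. By induction $E_1\not\equiv0$, so $E\not\equiv0$, and the set $Z_1$ of real zeros of $E_1$ satisfies
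\begin{equation}\label{induct}
N_{Z_1}(x)\le d\,x^2+C(1+|x|).
\end{equation}
The function $E(-z)$ also satisfies the hypotheses, and a zero at the origin contributes at most $|x|$ to $N_Z(x)$. So it suffices to estimate $N_Z(x)$ for $x>0$.

We first look at the line $\Im z=\tau$. The function $t\mapsto\Im(E'/E)(t+i\tau)$ extends analytically across the real zeros of $E(\cdot+i\tau)$, because the polar parts $k/(t-t_0)$ are real. For a suitable primitive $\theta$ of this function, $E(t+i\tau)e^{-i\theta(t)}$ is real on an interval, and hence on $\R$ by analyticity. Since $E(\bar z)=\overline{E(z)}$, we have $E_1(t)=\Im E(t+i\tau)$ for real $t$. Thus $E_1(t)=0$ whenever $\theta(t)\in\pi\Z$, and
\begin{equation}\label{theta.var}
|\theta(x)-\theta(x_0)|\le\pi\big(\#(Z_1\cap[x_0,x])+1\big),\qquad x_0<x .
\end{equation}

For the vertical segments, put
\[
I(x)=\frac1{2\pi}\int_{-\tau}^{\tau}\log|E(x+iy)|\,dy .
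\]
Locally, $\log|E|$ is a harmonic function plus finitely many terms $\log|z-\zeta|$, so $I$ is continuous. As $\tau/\pi=1/(2\lambda)$, the growth assumption gives
\begin{equation}\label{I.bound}
I(x)\le x^2+C(1+|x|).
\end{equation}
Call $x$ regular if $E$ has no zero on the segment $[x-i\tau,x+i\tau]$. The other points form a locally finite set. At a regular point, $2\pi I'(x)=\int_{-\tau}^\tau\Re(E'/E)(x+iy)\,dy$, which is the increment of $\arg E$ along the upward segment.

Fix a regular $x_0<0$, and let $x>0$ be regular. Apply the argument principle to the rectangle $[x_0,x]\times[-\tau,\tau]$, taking principal values at the zeros on the horizontal sides. Interior zeros are counted with their multiplicities, and those on the horizontal sides with half their multiplicities. By symmetry, each horizontal side contributes $-(\theta(x)-\theta(x_0))$ to $\Im\oint E'/E\,dz$. Keeping only the real zeros and using \eqref{theta.var}, we obtain
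\[
\#(Z\cap(0,x])\le I'(x)-I'(x_0)-\frac{\theta(x)-\theta(x_0)}\pi\le I'(x)+\#(Z_1\cap(0,x])+C .
\]
The middle expression is the weighted number of all zeros in the rectangle, so $I'$ is locally bounded. We may therefore integrate over $[0,x]$, which gives
\[
N_Z(x)\le I(x)-I(0)+N_{Z_1}(x)+Cx .
\]
Together with \eqref{induct} and \eqref{I.bound}, this completes the induction. \qed

\section{Proof of Lemma \ref{top.lem}}\label{top.app}

By restricting $L$ to a principal block, we may assume $M=n+2$. Identify the Grassmannian $\mathcal G=G_2(\R^{n+2})$, of dimension $2n$, with the manifold of orthogonal projections of rank two. A tangent vector at the plane with orthonormal basis $e_1,e_2$ has the form
\[
Q=\sum_{j=1}^2(e_jy_j^T+y_je_j^T),\qquad y_1,y_2\perp e_1,e_2 .
\]
Put $e=e_1+ie_2$, $y=y_1+iy_2$, $c=(e+y)/\sqrt2$ and $\tilde c=(e-y)/\sqrt2$. Then $Q=\Re(cc^*-\tilde c\tilde c^*)$. So if the lemma were false, $L$ would restrict to an immersion of $\mathcal G$ into $\R^K$. Its normal bundle would have rank $K-2n<2n-2$ and total Stiefel--Whitney class $\sw(T\mathcal G)^{-1}$; we refer to \cite{MS74} for the standard facts used here. We show that this class is nonzero in degree $2n-2$, which is a contradiction.

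Let $\eta$ be the tautological plane bundle, with $\sw(\eta)=1+\sw_1+\sw_2$. From $T\mathcal G\cong\eta\otimes\eta^\perp$ we get $T\mathcal G\oplus(\eta\otimes\eta)\cong\eta^{\oplus(n+2)}$. The splitting principle gives $\sw(\eta\otimes\eta)=1+\sw_1^2$. Hence
\[
\sw(T\mathcal G)^{-1}=(1+\sw_1^2)(1+\sw_1+\sw_2)^{-(n+2)} .
\]
Since $2n$ is a power of two, $(1+\sw_1+\sw_2)^{2n}=1+\sw_1^{2n}+\sw_2^{2n}$ modulo $2$. In degrees below $2n$, the class $\sw(T\mathcal G)^{-1}$ therefore agrees with $(1+\sw_1^2)(1+\sw_1+\sw_2)^{n-2}$. Its component of degree $2n-2$ is $\sw_1^2\sw_2^{n-2}$.

On $G_2(\R^{j+1})$ the class $\sw_2$ is Poincar\'e dual to $G_2(\R^{j})$, the transverse zero set of the section of $\eta$ obtained by projecting the last basis vector. Using this $n-1$ times, we find
\[
\langle\sw_1^2\sw_2^{n-1},[\mathcal G]\rangle=\langle\sw_1^2,[G_2(\R^3)]\rangle=1,
\]
because $G_2(\R^3)$ is the projective plane and $\sw_1$ generates its cohomology ring modulo $2$. Thus $\sw_1^2\sw_2^{n-2}\neq0$. \qed

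\end{document}
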